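\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Sym}{\mathrm{Sym}_{d}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Dg}{\mathrm{Diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Poi}{P_{0}^{i}}
\newcommand{\goi}{g_{0}^{i}}
\newcommand{\ECM}{\widehat{\Sigma}_{n}}
\newcommand{\cvd}{\xrightarrow[n \to \infty]{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
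\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the geometric limit theorem for principal subspaces in PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a Gaussian sample whose population covariance matrix may have multiple eigenvalues. Rabenoro and Pennec split the matrix of sample eigenvectors into Riemannian logarithms on Grassmannians and orthogonal matrices, and showed that these have respectively Gaussian and conditional Haar limits. We give a short, self-contained proof of their theorem. The Gaussian limit comes from expanding one fixed polynomial, and the Haar limit from rotating the sample at random. The same proof covers elliptical data.
\end{abstract}

\section{Introduction}

This note is about the large-sample behaviour of eigenvectors in principal component analysis (PCA). The observations are $n$ independent copies of a Gaussian vector $X$ in $\R^{d}$. Its covariance matrix $\Sigma$ has eigenvalues $\lambda_{1} > \dots > \lambda_{r}$, with multiplicities $\I=(q_{1}, \dots, q_{r})$. The corresponding eigenspaces are the \textit{principal subspaces} (PS's), and together they form a \textit{flag} of type $\I$. Let $E_{n} \in O(d)$ be the matrix of sample eigenvectors, written in an eigenbasis of $\Sigma$.

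Anderson \cite{And63} found the limiting law of the blocks of $E_{n}$. Central limit theorems (CLT's) for the projectors onto the sample PS's were then derived from perturbation theory \cite{Kato} by Tyler \cite{Tyler} and by Dauxois, Pousse and Romain \cite{DPR}. Rabenoro and Pennec \cite{RP} encode the $i$-th block of columns of $E_{n}$ by a rescaled Riemannian logarithm $G_{n}^{i}$, which locates the subspace, and a matrix $H_{n}^{i} \in O(q_{i})$, which locates the frame inside it. Their main result \cite[Theorem 5]{RP} says that $G_{n}^{i}$ has a Gaussian limit and $H_{n}^{i}$ a conditional Haar limit. It leads to $\chi^{2}$ confidence regions for the whole flag. More recently, El Hanchi, Erdogdu and Maddison \cite{EEM} used M-estimation to prove a CLT for the logarithm of a leading subspace under moment conditions. Their result does not concern the frames.

The only proof of the full theorem that we know is the one in \cite{RP}. It takes as input Anderson's theorem and the limits computed in its proof. It inserts these into closed formulas for the logarithm and for horizontal geodesics, and estimates a series of non-commuting matrices. It then concludes with a generalized $\delta$-method for maps depending on $n$, the cut locus being handled by truncations and a lemma on ranks.

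We use none of these tools, and no perturbation theorem for eigenvectors or projectors. Our proof rests on two observations.
\begin{enumerate}
\item Let $p$ be a polynomial equal to $1$ at $\lambda_{i}$ and to $0$ at the other $\lambda_{j}$, with zero derivative at all these points. Evaluated at the sample covariance matrix, $p$ gives the $i$-th sample projector up to a second-order error. So the CLT is read off from the linear term of a polynomial.
\item Rotating the data inside the PS's does not change their law. A uniform random rotation, multiplied by $H_{n}^{i}$, is exactly Haar distributed for every $n$. So only the convention on the signs of the eigenvectors has to be followed to the limit.
\end{enumerate}
The outside results needed are the multivariate CLT, Slutsky's lemma, the continuous mapping theorem, Weyl's inequality and the existence of normal neighbourhoods in a Riemannian manifold.

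Both observations have classical roots. The expansion given by the first one (Lemma \ref{lemPoly}) is well known, and is usually derived from a contour integral of the resolvent \cite{Kato,KL}. Hermite interpolation is a standard device for matrix functions \cite[Chapter 6]{HJ}, and the linear term we compute is the polynomial case of the Daleckii--Krein formula \cite[Section V.3]{Bhatia}. The second observation adapts the textbook invariance argument for scalar $\Sigma$ \cite[Section 13.3]{AndBook}. In Anderson's approach, invariance enters after one has shown that the diagonal blocks of $E_{n}$ converge to eigenvector matrices of Gaussian blocks. Using it before the limit removes that step. Our contribution is the proof obtained by combining these devices.

Section \ref{sec2} sets up the statistical model and Section \ref{sec3} the geometry. Section \ref{sec4} states the theorem and derives the $\chi^{2}$ limit. Section \ref{sec5} treats elliptical data. The theorem is proved in the Appendix.

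\section{Review of Anderson's setting}\label{sec2}

\subsection{Notations}

A prime denotes transposition, a dot a derivative, and $\|\cdot\|$ the Frobenius norm. The space of symmetric $d \times d$ matrices is $\Sym$. The eigenvalues $\mu_{1}(S) \geq \dots \geq \mu_{d}(S)$ of $S \in \Sym$ satisfy Weyl's inequality \cite[Corollary III.2.6]{Bhatia}:
\begin{equation}\label{Weyl}
|\mu_{k}(S+W)-\mu_{k}(S)| \leq \|W\|, \qquad S, W \in \Sym, \quad 1 \leq k \leq d.
\end{equation}
We cut $\{1, \dots, d\}$ into consecutive blocks of sizes $q_{1}, \dots, q_{r}$. For a $d \times d$ matrix $A$, we write $A^{(i)}$ for its $i$-th block of columns and $A^{(i,j)}=(I_{d}^{(i)})'A^{(j)}$ for its $(i,j)$ block. Put
\begin{equation*}
\Poi := I_{d}^{(i)}(I_{d}^{(i)})', \qquad \Delta := \sum_{i=1}^{r} \lambda_{i}\Poi, \qquad O(\I) := \{ \Dg(Q_{1}, \dots, Q_{r}) : Q_{i} \in O(q_{i}) \}.
\end{equation*}
Choose $\Gamma \in O(d)$ with $\Gamma'\Sigma\Gamma=\Delta$. With $\ECM$ the sample covariance matrix, put
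\begin{equation*}
T_{n} := \Gamma'\ECM\Gamma \qquad \textrm{and} \qquad U_{n} := \sqrt{n}\,(T_{n}-\Delta).
\end{equation*}

\begin{definition}
If $S \in \Sym$ has simple spectrum, $\psi(S) \in O(d)$ is the matrix of its unit eigenvectors, ordered by decreasing eigenvalue, with signs chosen so that the diagonal of $\psi(S)$ is non-negative. When a diagonal entry vanishes, the sign is fixed by any measurable rule. We put $E_{n}:=\psi(T_{n})$.
\end{definition}

For $E_{n}$ to be defined we assume, as in \cite{RP}, that $\ECM$ has a.s.\ simple spectrum for large $n$. This is automatic if $\Sigma$ is invertible: for $n>d$, the discriminant of the characteristic polynomial of $\ECM$ is a non-zero polynomial in the sample, and the sample has a density.

\begin{definition}[\cite{And63}]
Let $m_{q}$ be the Haar probability measure on $O(q)$. The conditional Haar invariant distribution $\nu_{q}$ is the restriction of $2^{q}m_{q}$ to the matrices with non-negative diagonal.
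\end{definition}

\subsection{Two properties of the sample covariance matrix}

The distribution of $X$ enters the proof through the following standard facts.

\begin{lemma}\label{lemSample}
$(i)$ $U_{n}$ converges in distribution to a centered Gaussian matrix $U \in \Sym$. The entries $U_{k\ell}$, $k<\ell$, are independent, with variances $\Delta_{kk}\Delta_{\ell\ell}$.

\noindent
$(ii)$ For every $Q \in O(\I)$, the matrices $QT_{n}Q'$ and $T_{n}$ have the same law.
\end{lemma}

\begin{proof}
$T_{n}$ is the sample covariance matrix of $n$ copies of $Z:=\Gamma'(X-\E X) \sim \mathcal{N}(0,\Delta)$. It differs by $O_{P}(1/n)$ from the empirical mean of $ZZ'$, to which the multivariate CLT applies. The products $Z_{k}Z_{\ell}$, $k<\ell$, are uncorrelated, with variances $\Delta_{kk}\Delta_{\ell\ell}$. This gives $(i)$. Since $Q\Delta Q'=\Delta$, the vector $QZ$ has the law of $Z$, which gives $(ii)$.
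\end{proof}

\section{Geometric preliminaries}\label{sec3}

\subsection{Frames and subspaces}

We refer to \cite{BZA} for background. The Stiefel manifold and the Grassmannian are the embedded submanifolds
\begin{equation*}
\St_{q} := \{ Y \in \R^{d \times q} : Y'Y=I_{q} \} \qquad \textrm{and} \qquad \Gr_{q} := \{ P \in \Sym : P^{2}=P, \ \tr\, P=q \}.
\end{equation*}
They carry the metrics $\|\cdot\|^{2}$ and $\frac{1}{2}\|\cdot\|^{2}$, and are related by the map $\pi(Y):=YY'$. If $R \in \Gr_{q}$ is outside the cut locus $\Cut(P)$, there is a unique minimal geodesic $[0,1] \to \Gr_{q}$ from $P$ to $R$. Its initial velocity is $\Log_{P}(R) \in T_{P}\Gr_{q} \subset \Sym$.

A tangent vector $D$ at $Y \in \St_{q}$ is \textit{horizontal} if it is orthogonal to the fiber of $\pi$, that is, to $Y\Omega$ for all skew-symmetric $\Omega$. Since $Y'D$ is itself skew-symmetric, this means that $Y'D=0$.

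\begin{definition}[\cite{RP}]\label{defProj}
Let $Y \in \St_{q}$ and $P \in \Gr_{q}$, with $R:=\pi(Y) \notin \Cut(P)$. Let $\gamma : [0,1] \to \Gr_{q}$ be the minimal geodesic from $R$ to $P$. Let $(Y_{t})$ be its horizontal lift starting at $Y$, so that
\begin{equation*}
Y_{0}=Y, \qquad Y_{t}Y_{t}'=\gamma(t), \qquad Y_{t}'\dot{Y}_{t}=0.
\end{equation*}
The geodesic projection of $Y$ is $\cH_{(R,P)}(Y):=Y_{1}$, an orthonormal basis of the range of $P$.
\end{definition}

\subsection{Two local estimates}

\begin{lemma}\label{lemGeo}
Fix $P \in \Gr_{q}$.

\noindent
$(i)$ Some neighbourhood of $P$ is disjoint from $\Cut(P)$, and $\Log_{P}(R)=R-P+O(\|R-P\|^{2})$ as $R \to P$.

\noindent
$(ii)$ In Definition \ref{defProj}, $\|\cH_{(R,P)}(Y)-Y\| \leq \|\Log_{P}(R)\|$.
\end{lemma}

\begin{proof}
$(i)$ The map $\Exp_{P}$ sends a small ball diffeomorphically onto a neighbourhood of $P$ disjoint from $\Cut(P)$, with inverse $\Log_{P}$. As a map into $\Sym$ it is smooth, and its differential at $0$ is the inclusion. So $v:=\Log_{P}(R)$ satisfies $R-P=v+O(\|v\|^{2})$. For $R$ near $P$ this gives $\|v\| \leq 2\|R-P\|$, and the claim follows.

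$(ii)$ We have $\dot{\gamma}(t)Y_{t}=(\dot{Y}_{t}Y_{t}'+Y_{t}\dot{Y}_{t}')Y_{t}=\dot{Y}_{t}$. Geodesics have constant speed, so $\|\dot{Y}_{t}\| \leq \|\dot{\gamma}(t)\|=\|\Log_{P}(R)\|$. Integrate over $[0,1]$.
\end{proof}

\section{Limit theorem and inference on the flag of PS's}\label{sec4}

\subsection{Statement of the theorem}

For $1 \leq i \leq r$, put $P_{n}^{i}:=\pi(E_{n}^{(i)})=E_{n}\Poi E_{n}'$. The statistics of \cite{RP} are
\begin{equation*}
G_{n}^{i} := \sqrt{n}\,\Log_{\Poi}(P_{n}^{i}) \in T_{\Poi}\Gr_{q_{i}}
\qquad \textrm{and} \qquad
H_{n}^{i} := (I_{d}^{(i)})'\,\cH_{(P_{n}^{i},\Poi)}(E_{n}^{(i)}) \in O(q_{i}).
\end{equation*}
When $P_{n}^{i} \in \Cut(\Poi)$, we give them the values $0$ and $I_{q_{i}}$. Let $\goi : \Sym \to T_{\Poi}\Gr_{q_{i}}$ be the linear map given by
\begin{equation}\label{defg}
\goi(u)^{(i,j)}=\frac{u^{(i,j)}}{\lambda_{i}-\lambda_{j}} \qquad \textrm{and} \qquad \goi(u)^{(j,i)}=\frac{u^{(j,i)}}{\lambda_{i}-\lambda_{j}} \qquad (j \neq i),
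\end{equation}
all other blocks being zero.

\begin{theorem}[Rabenoro--Pennec]\label{main}
For each $i$, $\Pr(P_{n}^{i} \in \Cut(\Poi)) \to 0$. Moreover:

\smallskip
\noindent
$(i)$ $(G_{n}^{i})_{1 \leq i \leq r} \cvd (\goi(U))_{1 \leq i \leq r}$.

\smallskip
\noindent
$(ii)$ $(H_{n}^{i})_{1 \leq i \leq r} \cvd (\cE^{i,i})_{1 \leq i \leq r}$, where the $\cE^{i,i}$ are independent and $\cE^{i,i}$ has the conditional Haar invariant distribution $\nu_{q_{i}}$.
\end{theorem}

\begin{remark}
In \cite[Theorem 5]{RP}, both limits are stated for one $i$ at a time, and the variable of law $\nu_{q_{i}}$ is written $\cE^{i,i}(U)$. Joint convergence in $i$ takes no extra work here, and is needed for the next result.
\end{remark}

\subsection{The $\chi^{2}$ limit}

In the rest of this section, $\Sigma$ is invertible. Put
\begin{equation*}
K^{i} := \Poi+\sum_{j \neq i} \frac{|\lambda_{i}-\lambda_{j}|}{\sqrt{\lambda_{i}\lambda_{j}}}\,P_{0}^{j}.
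\end{equation*}
Define $\widehat{K}_{n}^{i}$ by the same formula, with each $\lambda_{j}$ replaced by the mean of the $j$-th block of eigenvalues of $\ECM$.

\begin{corollary}[\cite{RP}]\label{corChi}
With $\mathrm{D}^{\I}:=\frac{1}{2}\big(d^{2}-\sum_{i} q_{i}^{2}\big)$,
\begin{equation*}
\widehat{S}_{n} := \frac{1}{4}\sum_{i=1}^{r} \big\| \widehat{K}_{n}^{i}G_{n}^{i}\widehat{K}_{n}^{i} \big\|^{2} \cvd \chi^{2}_{\mathrm{D}^{\I}}.
\end{equation*}
\end{corollary}

\begin{proof}
By \eqref{Weyl}, $\widehat{K}_{n}^{i} \to K^{i}$ in probability. By Theorem \ref{main}$(i)$ and Slutsky's lemma, $\widehat{S}_{n}$ converges in distribution to
\begin{equation*}
\frac{1}{4}\sum_{i} \big\| K^{i}\goi(U)K^{i} \big\|^{2}
= \frac{1}{2}\sum_{i}\sum_{j \neq i} \frac{\|U^{(i,j)}\|^{2}}{\lambda_{i}\lambda_{j}}
= \sum_{i<j} \frac{\|U^{(i,j)}\|^{2}}{\lambda_{i}\lambda_{j}}.
\end{equation*}
By Lemma \ref{lemSample}$(i)$, this is a sum of $\sum_{i<j} q_{i}q_{j}=\mathrm{D}^{\I}$ squares of independent $\mathcal{N}(0,1)$ variables.
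\end{proof}

\subsection{Confidence regions}

We have $P_{n}^{i}=\Gamma'\widehat{P}_{n}^{i}\Gamma$, where $\widehat{P}_{n}^{i}$ projects onto the span of the $i$-th block of eigenvectors of $\ECM$. Thus $\widehat{S}_{n}$ is a function of the sample and of $\Gamma$. Replacing $\Gamma$ by $\Gamma Q$, with $Q \in O(\I)$, does not change it. Indeed, conjugation by $Q$ is an isometry of $\Gr_{q_{i}}$ fixing $\Poi$, so $G_{n}^{i}$ becomes $Q'G_{n}^{i}Q$, and $Q$ commutes with $\widehat{K}_{n}^{i}$.

So we may define $\widehat{S}_{n}(\cP)$ for any flag $\cP$ of type $\I$, by putting in place of $\Gamma$ an orthogonal matrix whose blocks of columns span $\cP$. We set it to $+\infty$ if a logarithm is undefined. By Corollary \ref{corChi}, the flags for which $\widehat{S}_{n}(\cP)$ is at most the $(1-\alpha)$-quantile of $\chi^{2}_{\mathrm{D}^{\I}}$ form a confidence region of asymptotic level $1-\alpha$. This is the region of \cite{RP}.

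\section{Conclusion}\label{sec5}

Once $E_{n}$ is defined, the proof of Theorem \ref{main} uses only the convergence in distribution of $U_{n}$ and the $O(\I)$-invariance of the law of $T_{n}$. It therefore answers the first question in \cite[Section 5]{RP}, on elliptical data, under the usual moment condition.

Let $X=\E X+\Sigma^{1/2}\xi$, where $d \geq 2$, $\Sigma$ is invertible, and $\xi$ is spherically symmetric, with a density, identity covariance and finite fourth moments. Then $Z$ has the law of $\Delta^{1/2}\xi$, which is invariant under $O(\I)$, and in particular under sign changes of the coordinates. So the proof of Lemma \ref{lemSample} applies, with the variances multiplied by $c:=\E[\xi_{1}^{2}\xi_{2}^{2}]$. Theorem \ref{main} holds with this $U$, and the limit in Corollary \ref{corChi} becomes $c\,\chi^{2}_{\mathrm{D}^{\I}}$.

The second question of \cite{RP}, on convergence in Kullback--Leibler divergence, is not studied here.

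\section{Appendix: Proof of Theorem \ref{main}}\label{sec6}

\subsection{A polynomial in place of the projector}

\begin{lemma}\label{lemPoly}
For $W \in \Sym$, write $\Delta+W=EME'$, where $E \in O(d)$ and $M$ is diagonal with non-increasing entries. Then, as $W \to 0$,
\begin{equation*}
E\Poi E'=\Poi+\goi(W)+O(\|W\|^{2}),
\end{equation*}
with a constant depending only on $\Delta$.
\end{lemma}

\begin{proof}
Take a polynomial $p$ with $p(\lambda_{j})=\delta_{ij}$ and $\dot{p}(\lambda_{j})=0$ for all $j$.\footnote{For instance $p=3L^{2}-2L^{3}$, where $L(x)=\prod_{j \neq i}(x-\lambda_{j})/(\lambda_{i}-\lambda_{j})$. The cubic is McWeeny's purification polynomial \cite{McW}.} Write $p[x,y]:=(p(x)-p(y))/(x-y)$ for $x \neq y$, and $p[x,x]:=\dot{p}(x)$.

For $V \in \Sym$, the part of $(\Delta+V)^{m}$ that is linear in $V$ is $\sum_{a+b=m-1}\Delta^{a}V\Delta^{b}$. Its $(j,k)$ block is $\big(\sum_{a+b=m-1}\lambda_{j}^{a}\lambda_{k}^{b}\big)V^{(j,k)}$. Summing over the monomials of $p$, the linear part of $p(\Delta+V)$ has blocks $p[\lambda_{j},\lambda_{k}]\,V^{(j,k)}$. By the choice of $p$, these are the blocks of $\goi(V)$ in \eqref{defg}. Since $p(\Delta)=\Poi$, we obtain
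\begin{equation}\label{expand}
p(\Delta+V)=\Poi+\goi(V)+O(\|V\|^{2}) \qquad \textrm{as } V \to 0.
\end{equation}

We apply \eqref{expand} twice. First take $V=M-\Delta$. This matrix is diagonal, so $\goi(V)=0$, and it is $O(\|W\|)$ by \eqref{Weyl}. Hence $p(M)=\Poi+O(\|W\|^{2})$. Now take $V=W$:
\begin{equation*}
E\Poi E'+O(\|W\|^{2})=E\,p(M)\,E'=p(\Delta+W)=\Poi+\goi(W)+O(\|W\|^{2}). \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of the Gaussian limit}

By Lemma \ref{lemSample}$(i)$, $U_{n}=O_{P}(1)$. So Lemma \ref{lemPoly}, with $W=n^{-1/2}U_{n}$ and $E=E_{n}$, gives
\begin{equation*}
P_{n}^{i}-\Poi=n^{-1/2}\goi(U_{n})+O_{P}(n^{-1}).
\end{equation*}
By Lemma \ref{lemGeo}$(i)$, it follows that $\Pr(P_{n}^{i} \in \Cut(\Poi)) \to 0$ and that
\begin{equation}\label{Glin}
G_{n}^{i}=\goi(U_{n})+O_{P}(n^{-1/2}), \qquad 1 \leq i \leq r.
\end{equation}
The maps $\goi$ are linear and $U_{n}$ converges in distribution to $U$. This proves $(i)$. \qed

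\subsection{Proof of the Haar limit}

Put $A_{n}^{i}:=E_{n}^{(i,i)}=(I_{d}^{(i)})'E_{n}^{(i)}$. When $P_{n}^{i} \notin \Cut(\Poi)$, Lemma \ref{lemGeo}$(ii)$ gives $\|H_{n}^{i}-A_{n}^{i}\| \leq n^{-1/2}\|G_{n}^{i}\|$. So, by \eqref{Glin},
\begin{equation}\label{HA}
H_{n}^{i}-A_{n}^{i} \longrightarrow 0 \quad \textrm{in probability.}
\end{equation}
For a square matrix $A$, let $s(A)$ be obtained by changing the sign of each column whose diagonal entry is negative. Let $Q_{1}, \dots, Q_{r}$ be Haar distributed on $O(q_{1}), \dots, O(q_{r})$, independent of each other and of the sample, and put $Q:=\Dg(Q_{1}, \dots, Q_{r})$. For a fixed vector $a \neq 0$, the vector $Q_{i}a$ is uniform on a sphere, so
\begin{equation}\label{nonzero}
\textrm{a.s., no coordinate of } Q_{i}a \textrm{ vanishes.}
\end{equation}

\noindent
\textit{Rotating the sample.} The matrix $QE_{n}$ is an ordered matrix of eigenvectors of $QT_{n}Q'$, whose spectrum is simple. Hence $\psi(QT_{n}Q')^{(i,i)}$ equals $Q_{i}A_{n}^{i}$ up to the signs of its columns, and it has a non-negative diagonal. By \eqref{nonzero}, applied conditionally on the sample, this a.s.\ determines the sign of every non-zero column. Thus $\psi(QT_{n}Q')^{(i,i)}=s(Q_{i}A_{n}^{i})$ a.s. By Lemma \ref{lemSample}$(ii)$, applied conditionally on $Q$, the matrix $QT_{n}Q'$ has the law of $T_{n}$. Therefore
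\begin{equation}\label{sameLaw}
(A_{n}^{i})_{i} \quad \textrm{has the same law as} \quad \big(s(Q_{i}A_{n}^{i})\big)_{i}.
\end{equation}

\noindent
\textit{Passing to the limit.} The $H_{n}^{i}$ are orthogonal and depend only on the sample, so $(Q_{i}H_{n}^{i})_{i}$ has the law of $(Q_{i})_{i}$ for every $n$. By \eqref{HA} and Slutsky's lemma, $(Q_{i}A_{n}^{i})_{i}$ converges in distribution to $(Q_{i})_{i}$. The map $s$ is continuous at every matrix with no zero on its diagonal, hence a.s.\ at $Q_{i}$, by \eqref{nonzero}. The continuous mapping theorem and \eqref{sameLaw} show that $(A_{n}^{i})_{i}$ converges in distribution to $(s(Q_{i}))_{i}$. By \eqref{HA}, so does $(H_{n}^{i})_{i}$.

\medskip
\noindent
\textit{Identifying the limit.} The matrices $s(Q_{i})$ are independent and a.s.\ have positive diagonals. Let $B \subset O(q_{i})$ be a Borel set of matrices with positive diagonal. Then $s^{-1}(B)$ is the disjoint union of the $2^{q_{i}}$ translates $B\,\Dg(\pm 1, \dots, \pm 1)$. So $\Pr(s(Q_{i}) \in B)=2^{q_{i}}m_{q_{i}}(B)$, that is, $s(Q_{i})$ has law $\nu_{q_{i}}$. This proves $(ii)$. \qed

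\end{document}
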